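# A SHORT PROOF OF THE TWO-PASS TRADEOFF FOR CORRELATION CLUSTERING COST ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a node-arrival stream, similarity can be evaluated only between objects held in memory. A recent paper shows that two passes and $O(n\log^2 n/(\epsilon^3\sqrt\Delta))$ words suffice for a $(5+\epsilon,\Delta)$-approximation of the optimal correlation clustering cost. We give a short, self-contained proof of this theorem. We exhibit an explicit sum over edges, depending only on degrees and common-neighbor counts, that lies between the optimum and five times the optimum. We then estimate this sum by uniform sampling. The analysis uses only first and second moments, and it lowers the space to $O(n/(\epsilon^{3/2}\sqrt\Delta))$ words.

## 1 INTRODUCTION

An instance of Correlation Clustering (Bansal et al., 2004) consists of a set $V$ of $n$ nodes and a symmetric similarity relation $\sim$. Distinct similar nodes form an *edge*. A partition of $V$ *disagrees* with each edge that it cuts and with each non-edge inside one of its clusters. Its cost is the number of disagreements, and OPT is the least possible cost.

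We work in the node-arrival model of Liu et al. (2026). Each pass presents the nodes in a fixed, arbitrary order, and $u\sim v$ can be tested only while both nodes are in memory. A node occupies one word, and $n$ is given in advance. The task is to find a *$(c,\Delta)$-approximation* of OPT, meaning a number in $[\mathrm{OPT},\,c\,\mathrm{OPT}+\Delta]$.

Anonymous (2026) determined how the space for this task depends on $\Delta$. The main theorem of that paper, its Theorem 3.1, gives a $(5+\epsilon,\Delta)$-approximation in two passes and $\widetilde O(n/\sqrt\Delta)$ words. To our knowledge, no other proof of it has appeared.

Their algorithm, TWICE, estimates the cost of the random clustering of Behnezhad et al. (2023). A label in that clustering depends on nodes two hops away, which is awkward to resolve in two passes. TWICE therefore divides the disagreements into three classes and designs an estimator for each. We ask whether the algorithm needs to evaluate a clustering at all, and show that it does not.

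**Table 1:** Two proofs that two passes give a $(5+\epsilon,\Delta)$-approximation with probability 0.99.

| | TWICE (Anonymous, 2026) | TALLY (Theorem 3.1) |
|---|---|---|
| Quantity estimated | cost of a random clustering | a deterministic sum over edges |
| Factor 5 | cited from Behnezhad et al. (2023) | proved by direct counting |
| Sampling | uniform and inverse-priority, with nested center records | uniform, with one random neighbor per sampled node |
| Concentration | Chernoff, Bernstein, Chebyshev | first and second moments |
| Repetition | median of minima over $O(1/\epsilon)$ runs | none |
| Words | $O(n\log^2 n/(\epsilon^3\sqrt\Delta))$ | $O(n/(\epsilon^{3/2}\sqrt\Delta))$ |

### 1.1 OUR CONTRIBUTIONS

**A local formula.** We define a statistic $F$ with $\mathrm{OPT}\le F\le 5\,\mathrm{OPT}$ (Theorem 2.2). Each of its terms belongs to one edge and can be computed in one pass by storing the two endpoints.

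**Two-pass regime.** Our algorithm TALLY estimates $F$. This proves the two-pass theorem for the whole range of $\epsilon$ and $\Delta$, without logarithmic factors or a random hash function (Theorem 3.1). The complete proof is in Appendices B.1–B.5 and uses no earlier result on clustering.

**Ideas behind TALLY.** Fix a threshold $D\approx\sqrt\Delta$. A sample of rate about $1/D$ estimates any count above $D$ to small relative error. Counts below $D$ can instead be computed exactly for sampled items, and their small size keeps the variance low. We apply this principle twice: first to the neighborhood difference across an edge, and then to the total contribution of a node. One lemma covers both uses.

### 1.2 RELATED WORK

The closest work is Anonymous (2026), from which we keep two devices: sampling a neighbor that arrives later in the stream, and using pilot estimates to separate heavy nodes from light ones. The second device also appears in the two-pass degree-moment algorithm of Liu & Zhang (2026).

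Comparing neighborhoods is an established approach to correlation clustering (Cohen-Addad et al., 2021). Our statistic is an asymmetric, truncated relative of the correlation metric of Davies et al. (2023; 2024). Our proof of $F\le5\,\mathrm{OPT}$ refines their observation that the neighborhoods of two nodes in one cluster differ only through disagreements at those nodes.

To prove $\mathrm{OPT}\le F$, we let each node choose its first neighbor in a random order, as in min-hashing (Broder, 1997) and Behnezhad et al. (2023). We replace the pivot test of the latter by a comparison of two neighborhoods. Dalirrooyfard et al. (2025) also turn poorly fitting members of such clusters into singletons, using a different rule.

**Notation.** The closed neighborhood $N[u]$ consists of $u$ and all nodes similar to it, and $d_u=|N[u]|$. Each edge gives two *arcs*, $(u,v)$ and $(v,u)$. Sums indexed by $(u,v)$ range over all arcs.

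## 2 A LOCAL FORMULA FOR THE COST

**Definition 2.1** (Local statistic). *For $v\in N[u]$, let*

$$c_{uv}=|N[u]\setminus N[v]|+\tfrac12\,|N[v]\setminus N[u]|,\qquad f_{uv}=\min\Big\{1,\frac{c_{uv}}{d_u}\Big\}.$$

*The local statistic is $F=\sum_{(u,v)}f_{uv}$.*

Think of $c_{uv}$ as the price for $u$ of adopting $N[v]$ as its cluster. It pays in full for the edges it loses and splits the cost of each non-edge with the other endpoint. Becoming a singleton would cost it at most $d_u$. Thus $\sum_v f_{uv}$ is the price of the cheaper option, averaged over $v\in N[u]$.

**Theorem 2.2.** *Every instance satisfies $\mathrm{OPT}\le F\le5\,\mathrm{OPT}$.*

Both inequalities are proved by counting in Appendix B.1. Clusterings play no further role in the two-pass algorithm or its analysis.

## 3 A TWO-PASS ALGORITHM

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ and $\Delta\in(0,n^2)$, two node-arrival passes and $O(n/(\epsilon^{3/2}\sqrt\Delta))$ words suffice to compute a $(5+\epsilon,\Delta)$-approximation of OPT with probability at least 0.99.*

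TALLY takes an accuracy $0<\delta\le1/3$ and a threshold $D>0$ such that

$$p=\frac1{\delta^2D}<1.$$

It draws four independent samples $Q,R,S,T$, each containing every node independently with probability $p$.

### 3.1 PILOT ESTIMATES

Consider a sum $a=\sum_{x\in V}a_x$ of fixed terms $a_x\in[0,1]$. Its *pilot estimate* from a sample $P$ is $\hat a=p^{-1}\sum_{x\in P}a_x$. We have

$$\mathbb E[\hat a]=a,\qquad \operatorname{Var}(\hat a)\le a/p=\delta^2Da. \tag{1}$$

An estimate above $D$ can be trusted, while an estimate below $D$ indicates a small sum. The next lemma, proved in Appendix B.2, expresses this in expectation. Errors can then be added over arcs and nodes without a union bound.

**Lemma 3.2** (Threshold lemma). *Every pilot estimate satisfies*

- *(a)* $\mathbb E\big[\,|\hat a-a|\,\mathbb 1\{\hat a>D\}\big]\le\delta a$,
- *(b)* $\mathbb E\big[\,|\hat a-a|/\max\{\hat a,D\}\big]\le2\delta$,
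- *(c)* $a\,\mathbb P[\hat a\le D]\le2D$.

### 3.2 ESTIMATING LARGE ARCS

Both $c_{uv}$ and $d_u$ are sums over $V$ with terms in $\{0,\frac12,1\}$. Let $\hat c_{uv}$ be the pilot estimate of $c_{uv}$ from $Q$, and let $\hat d_u$ be that of $d_u$ from $R$.

**Definition 3.3** (Arc partition). *An arc $(u,v)$ is* large *if $\hat c_{uv}>D$, and* small *otherwise. Set*

$$g_{uv}=\frac{\hat c_{uv}}{\max\{\hat c_{uv},\hat d_u\}}\ \text{ on large arcs},\qquad h_{uv}=f_{uv}\ \text{ on small arcs}.$$

*All other values of $g$ and $h$ on $V\times V$ are zero.*

Replacing $f$ by $g+h$ introduces little error, as we show in Appendix B.3.

**Lemma 3.4.** *Every arc satisfies $\mathbb E\,|g_{uv}+h_{uv}-f_{uv}|\le3\delta f_{uv}$.*

Once $Q$ and $R$ are stored, $g_{uv}\in[0,1]$ can be evaluated for any two nodes in memory. Define the *load* $W_u=\sum_v g_{uv}$, and let $\widehat W_u$ be its pilot estimate from $T$. Call $u$ *heavy* if $\widehat W_u>D$, and *light* otherwise. The second pass sums the estimated loads of the heavy nodes as they arrive:

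$$X=\sum_{u\in V}\widehat W_u\,\mathbb 1\{\widehat W_u>D\}.$$

### 3.3 ESTIMATING THE REMAINDER

The sample $S$ handles the light nodes and the small arcs together. Let $k_u$ be the number of neighbors that arrive after $u$ in the first pass. Choose one of them, $v_u$, uniformly and independently of all other choices. Define

$$Y_u=W_u\,\mathbb 1\{\widehat W_u\le D\}+k_u\,(h_{uv_u}+h_{v_uu}),\qquad Z=X+\frac1p\sum_{u\in S}Y_u, \tag{2}$$

where the second term of $Y_u$ is zero if $k_u=0$. The analysis defines $v_u$ for every node, but the algorithm draws it only for $u\in S$.

The multiplier $k_u$ can be as large as $n-1$. This is harmless because a small arc with a high-degree endpoint has proportionally small weight. Appendix B.4 turns this observation into the following guarantee.

**Lemma 3.5.** $\mathbb E\,|Z-F|\le8\delta\,(F+D^2)$.

### 3.4 STREAMING IMPLEMENTATION

> **Algorithm 1** TALLY$(\delta,D)$
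>
> **Pass 1**
> - Draw and store $Q,R,S,T$.
> - For each $u\in S$, count $k_u$ and keep $v_u$ by reservoir sampling.
>
> **Pass 2**, on the arrival of $x$
> - Compute $\widehat W_x=p^{-1}\sum_{v\in T}g_{xv}$, and add it to $X$ if it exceeds $D$.
> - For each $u\in S$, add $g_{ux}$ to $W_u$.
> - For each $u\in S$ with $k_u>0$, update counters for $d_u$, $d_{v_u}$ and $|N[u]\cap N[v_u]|$.
>
> **Postprocessing**
> - Evaluate $Y_u$ for each $u\in S$, and return $Z$ from (2).

The three counters determine $f_{uv_u}$ and $f_{v_uu}$. Every pilot estimate can be recomputed from the stored samples when it is needed. Hence TALLY uses $O(1+|Q|+|R|+|S|+|T|)$ words. Theorem 3.1 now follows from Theorem 2.2, Lemma 3.5 and Markov's inequality, with the parameters chosen in Appendix B.5.

## 4 COMPLETING THE TRADEOFF

For completeness, we include the other bounds in the tradeoff of Anonymous (2026). They are independent of Theorem 3.1, and their original proofs are already short. Appendices B.6 and B.7 follow those proofs with minor shortcuts, one of which saves a factor of $1/\epsilon$.

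**Theorem 4.1** (One pass). *For every $\epsilon\in(0,1)$ and $\Delta\in(0,n^2)$, one pass and $O(n^2/(\epsilon^2\Delta))$ words suffice to compute a $(3+\epsilon,\Delta)$-approximation of OPT with probability at least 0.99.*

**Theorem 4.2** (Lower bounds). *Let $c\ge1$ and $1\le\Delta\le n^2/64$. Computing a $(c,\Delta)$-approximation of OPT with probability at least 0.51 takes $\Omega(\min\{n,n^2/\Delta\})$ bits in one pass, and $\Omega(n/(\ell\sqrt\Delta))$ bits in $\ell$ passes.*

For fixed $\epsilon$, only the word size now separates Theorem 3.1 from the constant-pass lower bound.

## A MATH TOOLS

Theorem 3.1 needs only the inequalities of Markov, Jensen and Cauchy–Schwarz. The two results below are used solely for Section 4.

**Lemma A.1** (Ailon et al., 2008). *The PIVOT algorithm, which repeatedly clusters a uniformly random unclustered node with its unclustered neighbors, has expected cost at most $3\,\mathrm{OPT}$.*

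**Lemma A.2** (Kushilevitz & Nisan, 1996; Bar-Yossef et al., 2004). *Suppose Alice has $x\in\{0,1\}^N$. Each of the following tasks takes $\Omega(N)$ bits of communication at success probability 0.51.*

- *INDEX: Bob has $j\in[N]$ and must output $x_j$ after one message from Alice.*
- *DISJ: Bob has $y\in\{0,1\}^N$, and they must decide, in any number of rounds, whether $x_i=y_i=1$ for some $i$.*

## B DELAYED PROOFS

### B.1 PROOF OF THEOREM 2.2

**$\mathrm{OPT}\le F$.** Order $V$ uniformly at random, and let $\eta(u)$ be the first node of $N[u]$. Call $u$ *attached* if $c_{u\eta(u)}\le d_u$. Attached nodes with the same value of $\eta$ form a cluster, and every other node is a singleton. Charge each disagreement $\{u,v\}$ as follows.

1. Some endpoint is unattached. The pair is then an edge, and we charge 1 to such an endpoint.
2. Both endpoints are attached and the pair is a cut edge. Name them so that $\eta(u)$ precedes $\eta(v)$. Then $\eta(u)\notin N[v]$, so $v\in N[u]\setminus N[\eta(u)]$. We charge 1 to $u$.
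3. Both endpoints are attached and the pair is a non-edge inside a cluster. Then $v\in N[\eta(u)]\setminus N[u]$, and the same holds with $u$ and $v$ exchanged. We charge $\frac12$ to each.

An unattached node pays at most $d_u$, and an attached node pays at most $c_{u\eta(u)}$. In either case, $u$ pays at most $\min\{d_u,c_{u\eta(u)}\}$. Since $\eta(u)$ is uniform on $N[u]$ and $c_{uu}=0$, taking expectations gives

$$\mathrm{OPT}\le\sum_u\frac1{d_u}\sum_{v\in N[u]}\min\{d_u,c_{uv}\}=F.$$

**$F\le5\,\mathrm{OPT}$.** Fix an optimal clustering. For a node $u$ in cluster $C$, put $\alpha_u=|N[u]\setminus C|$ and $\beta_u=|C\setminus N[u]|$. Then $\sum_u(\alpha_u+\beta_u)=2\,\mathrm{OPT}$. Since $f\le1$, the arcs between clusters contribute at most $\sum_u\alpha_u$ to $F$.

For an arc $(u,v)$ inside a cluster $C$, we have

$$|N[u]\setminus N[v]|\le\alpha_u+\beta_v,\qquad |N[v]\setminus N[u]|\le\alpha_v+\beta_u,\qquad |C|\le d_u+\beta_u.$$

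Using $d_uf_{uv}\le c_{uv}$ and $f_{uv}\le1$, we obtain

$$|C|\,f_{uv}\le c_{uv}+\beta_u\le\alpha_u+\tfrac12\alpha_v+\tfrac32\beta_u+\beta_v.$$

Sum the right side over all of $C\times C$ and divide by $|C|$. This shows that the arcs inside $C$ contribute at most $\sum_{u\in C}(\frac32\alpha_u+\frac52\beta_u)$. Altogether, $F\le\frac52\sum_u(\alpha_u+\beta_u)=5\,\mathrm{OPT}$. ∎

### B.2 PROOF OF LEMMA 3.2

If $a=0$, then $\hat a=0$ and all three claims hold. Assume $a>0$.

(a) By Cauchy–Schwarz, Markov's inequality and (1), the left side is at most

$$\sqrt{\operatorname{Var}(\hat a)\,\mathbb P[\hat a>D]}\le\sqrt{\delta^2Da\cdot a/D}=\delta a.$$

(b) Put $m=\max\{\hat a,D\}$, $\xi=|\hat a-a|/m$ and $t=|\hat a-a|/\sqrt{aD}$. Since $a\le m(1+\xi)$ and $D\le m$,

$$\xi^2=t^2\,\frac{aD}{m^2}\le t^2(1+\xi).$$

If $\xi>t$, dividing by $\xi$ gives $\xi\le t+t^2$. The same bound is immediate if $\xi\le t$. By (1), $\mathbb E[t^2]\le\delta^2$, so $\mathbb E[\xi]\le\delta+\delta^2\le2\delta$.

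(c) When $\hat a\le D$, we have $m=D$ and hence $a\le D(1+\xi)$. Therefore $a\,\mathbb P[\hat a\le D]\le D(1+2\delta)\le2D$. ∎

### B.3 PROOF OF LEMMA 3.4

We drop the subscripts. The error vanishes when the arc is small, which is always so if $c=0$. Assume $c>0$, and write $\phi(x)=\min\{1,x/d\}=x/\max\{x,d\}$, so that $f=\phi(c)$.

When $\hat c>D$, the error is $|g-\phi(c)|$, which we bound in two steps. First,

$$|g-\phi(\hat c)|=\phi(\hat c)\,\frac{\big|\max\{\hat c,d\}-\max\{\hat c,\hat d\}\big|}{\max\{\hat c,\hat d\}}\le\phi(\hat c)\,\frac{|\hat d-d|}{\max\{\hat d,D\}}.$$

The two factors on the right are independent, since they depend on $Q$ and $R$ respectively. By concavity of $\phi$ and Lemma 3.2(b), their product has expectation at most $2\delta f$.

Second,

$$|\phi(\hat c)-\phi(c)|\le\frac fc\,|\hat c-c|.$$

For $c\le d$, this holds because $f/c=1/d$ is the Lipschitz constant of $\phi$. For $c>d$, it holds because $f=1$ and $\min\{1,\hat c/c\}\le\phi(\hat c)\le1$. By Lemma 3.2(a), this term, restricted to the event $\hat c>D$, has expectation at most $\delta f$. The two bounds sum to $3\delta f$. ∎

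### B.4 PROOF OF LEMMA 3.5

Let $M=\mathbb E[Z\mid Q,R,T]$. We compare $M$ with $F$, and then $Z$ with $M$. Both steps use the following consequence of Lemma 3.4:

$$\sum_u\mathbb E[W_u]=\sum_{(u,v)}\mathbb E[g_{uv}]\le(1+3\delta)F\le2F. \tag{3}$$

**Error of the pilot estimates.** Every edge has exactly one earlier endpoint. Averaging $\sum_u k_u(h_{uv_u}+h_{v_uu})$ over the choices $v_u$ therefore gives $\sum_{(u,v)}h_{uv}$. It follows from (2) that

$$M=\sum_{(u,v)}(g_{uv}+h_{uv})+\sum_u(\widehat W_u-W_u)\,\mathbb 1\{\widehat W_u>D\}.$$

Apply Lemma 3.4 to the first sum. Apply Lemma 3.2(a), conditionally on $Q$ and $R$, to the second. With (3), this gives

$$\mathbb E\,|M-F|\le3\delta F+2\delta F=5\delta F. \tag{4}$$

**Error of the final sample.** Apply $(x+y+z)^2\le3(x^2+y^2+z^2)$ to $Y_u$ and average over $v_u$. Each $h_{uv}^2$ then appears once, multiplied by the count $k$ of the earlier endpoint. Hence

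$$\sum_u\mathbb E[Y_u^2]\le3\sum_u\mathbb E\big[W_u^2\,\mathbb 1\{\widehat W_u\le D\}\big]+3\sum_{(u,v)}\max\{d_u,d_v\}\,\mathbb E[h_{uv}^2].$$

By Lemma 3.2(c), applied conditionally on $Q$ and $R$, the first sum on the right is at most $2D\sum_u\mathbb E[W_u]\le4DF$.

For the second sum, $d_v\le d_u+2c_{uv}$ implies $\max\{d_u,d_v\}f_{uv}\le3c_{uv}$. Lemma 3.2(c) then gives

$$\max\{d_u,d_v\}\,\mathbb E[h_{uv}^2]\le3f_{uv}\,c_{uv}\,\mathbb P[\hat c_{uv}\le D]\le6Df_{uv}.$$

Thus $\sum_u\mathbb E[Y_u^2]\le30DF$. Given $Q,R,T$, the value $X$ is fixed and the terms $p^{-1}\mathbb 1\{u\in S\}Y_u$ are independent. Consequently,

$$\mathbb E[(Z-M)^2]\le\frac1p\sum_u\mathbb E[Y_u^2]\le30\,\delta^2D^2F.$$

This yields $\mathbb E\,|Z-M|\le6\delta D\sqrt F\le3\delta(F+D^2)$. Adding (4), we conclude that

$$\mathbb E\,|Z-F|\le8\delta F+3\delta D^2\le8\delta(F+D^2). \tag{5}$$

∎

### B.5 PROOF OF THEOREM 3.1

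Set $\gamma=\epsilon/11$, $\delta=\gamma/1600$ and $D=\sqrt{\Delta/\epsilon}$. Then $np=\Theta(n/(\epsilon^{3/2}\sqrt\Delta))$, and $np\ge1$ because $\Delta<n^2$. If $p\ge1$, store every node and find OPT by exhaustive search in $O(n)$ words.

Otherwise, run TALLY once and output

$$\frac{Z+\gamma D^2}{1-\gamma}.$$

Abort if the four sample sizes total more than $800np$, so the space is always $O(np)$. The expected total is $4np$, so an abort has probability at most $1/200$.

By Lemma 3.5 and Markov's inequality, the bound $|Z-F|\le\gamma(F+D^2)$ fails with probability at most $1/200$. When neither failure occurs, the output lies between $F$ and $F+\frac{2\gamma}{1-\gamma}(F+D^2)$. Since $\frac{2\gamma}{1-\gamma}\le\epsilon/5$, Theorem 2.2 places it in $[\mathrm{OPT},\,(5+\epsilon)\mathrm{OPT}+\Delta]$. ∎

*Remark on precision.* Counters of $O(\log n)$ bits suffice. When $p<1$, we have $D>1$ and $1/\delta=O(n)$. Round each $g_{uv}$ and $h_{uv}$ down to a multiple of $1/\lceil n^2/\delta\rceil$. The bound (3) and the second-moment bounds remain valid. The right side of (4) grows by at most $\delta\le\delta D^2$, which the last inequality in (5) absorbs.

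### B.6 PROOF OF THEOREM 4.1

Assume $n\ge2$. Following García-Soriano et al. (2020), we stop PIVOT early. Draw $t=\lceil2n^2/\Delta\rceil$ independent uniform nodes in sequence, and use each as a pivot if it is still unclustered. Make the remaining nodes singletons. Compared with drawing until PIVOT finishes, this adds at most the number of edges among those nodes.

Fix $u$, and let $r_i$ count its unclustered neighbors after $i$ draws, with $r_i=0$ once $u$ is clustered. Draw $i+1$ clusters $u$ with probability at least $\mathbb E[r_i]/n$. These events are disjoint and $r_i$ is nonincreasing, so $\mathbb E[r_t]\le n/t$. By Lemma A.1, the expected cost is at most $3\,\mathrm{OPT}+n^2/(2t)\le\mu$, where $\mu=3\,\mathrm{OPT}+\Delta/4$.

Take $k=\lceil42/\epsilon\rceil$ independent such clusterings, with costs $K_i$. By Markov's inequality, $\min_iK_i\le(1+\epsilon/6)\mu$ except with probability at most $(1+\epsilon/6)^{-k}\le e^{-6}<1/200$.

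Let $\gamma=\epsilon/15$, and independently draw $m=\lceil200kn^2/(\gamma\Delta)\rceil$ uniform pairs of distinct nodes. All stream positions can be chosen beforehand, so one pass stores the draws and the pairs in $O(kt+m)=O(n^2/(\epsilon^2\Delta))$ words. The draws determine the labels of every stored node.

Let $\widehat K_i$ be $\binom n2$ times the fraction of the pairs on which clustering $i$ disagrees. It has mean $K_i$ and variance at most $n^2K_i/m$. Since $(\gamma K_i+\Delta/4)^2\ge\gamma K_i\Delta$, Chebyshev's inequality gives $|\widehat K_i-K_i|\le\gamma K_i+\Delta/4$ for all $i$, except with probability at most $1/200$. When both events hold,

$$\mathrm{OPT}\le\min_i\frac{\widehat K_i+\Delta/4}{1-\gamma}\le\Big(1+\frac\epsilon7\Big)\Big(1+\frac\epsilon6\Big)\mu+\frac{15\Delta}{28}\le(3+\epsilon)\mathrm{OPT}+\Delta.\qquad∎$$

### B.7 PROOF OF THEOREM 4.2

A $(c,\Delta)$-approximation distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}>\Delta$. Both reductions use the following gadget.

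Take distinct nodes $a_1,\dots,a_q$ and $b_j,b'_j$ for $j\in\mathbb Z_s$, where $q\le s$. Suppose that every $a_i$ is similar to every $b_j$ and $b'_j$, and that no $b_j$ is similar to any $b'_{j'}$. Each triple $\{a_i,b_j,b'_{i+j}\}$ forces a disagreement, and no two of these triples share a pair. Hence $\mathrm{OPT}\ge qs$.

Below, we pad the stream to length $n$ with isolated nodes. The players simulate the algorithm by exchanging its memory.

**One pass.** Set $s=\lfloor n/4\rfloor$, $q=\lfloor\Delta/s\rfloor+1$ and $N=\lfloor n/(2q)\rfloor$. Since $n\ge8$, we have $s\ge n/6$, so $\Delta<s^2$ and $q\le s$.

Given an INDEX instance, Alice streams $N$ disjoint $q$-cliques and labels the nodes of the $i$th clique with $(i,x_i)$. Bob streams $2s$ mutually dissimilar nodes, each similar precisely to the nodes labeled $(j,1)$. If $x_j=0$, then $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge qs>\Delta$. By Lemma A.2, the memory has $\Omega(N)=\Omega(\min\{n,n^2/\Delta\})$ bits.

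**Several passes.** Set $q=s=\lfloor\sqrt\Delta\rfloor+1\le n/4$ and $N=\lfloor n/(3q)\rfloor$.

Given a DISJ instance, for each $i\in[N]$, Alice streams $q$-cliques $A_i$ and $B_i$, and Bob streams a $q$-clique $B'_i$. Nodes of $B_i$ carry the bit $x_i$, and nodes of $B'_i$ carry $y_i$. Such a node is similar to all of $A_i$ exactly when its bit is 1, and there are no other edges between cliques.

If no $i$ has $x_i=y_i=1$, the graph is a disjoint union of cliques and $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge q^2>\Delta$. Simulating $\ell$ passes takes $2\ell-1$ messages, so by Lemma A.2 the memory has $\Omega(N/\ell)=\Omega(n/(\ell\sqrt\Delta))$ bits. ∎
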